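\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cut}{\mathord{\upharpoonright}}
\begin{document}

\title{Given a Random Oracle, Every Domain of an Optimal Plain Decompressor Contains the Domain of a Prefix-Free One That Matches $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Answering a question of Calude, Nies, Staiger and Stephan, Andreev, Razenshteyn and Shen found an optimal plain decompressor whose domain contains no domain of an optimal prefix-free one. We show that random bits remove the obstacle. With any Martin-L\"of random oracle, a prefix-free decompressor can work inside any given optimal plain domain and describe every $x$ in $K(x)+O(1)$ bits, where $K$ is the unrelativized prefix complexity.

The reason is a randomized Kraft--Chaitin lemma with forbidden strings. Suppose that sufficiently long codewords must be chosen online from lists of density at least $\alpha$, and that the lists do not depend on our coins. Then the threshold for the Kraft sum is exactly $\alpha^2$, while offline it is $\alpha$. We also find, up to a lower-order term, how much the oracle must provide: a sequence whose $n$-bit prefixes have complexity $\log\log^*n$.
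\end{abstract}

\section{Introduction}

A \emph{decompressor} is a partial computable function $D$ on binary strings. If $D(p)=x$, we call $p$ a program for $x$, and $C_D(x)$ denotes the least length $l(p)$ of such a program. An \emph{optimal plain} decompressor minimizes $C_D$ up to an additive constant. If only decompressors with prefix-free domains compete, the minimal function is the \emph{prefix complexity} $K(x)$. (See \cite{suv} for these notions and for Martin-L\"of randomness. All logarithms are binary.)

Calude, Nies, Staiger and Stephan \cite{cnss} described the domains of both kinds of optimal decompressors, and asked whether a domain of the plain kind always contains one of the prefix-free kind. Andreev, Razenshteyn and Shen \cite{ars} gave a counterexample. We show that the relation suggested in \cite{cnss} does hold once the prefix-free decompressor may consult a fixed sequence of random bits.

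Call an oracle $X$ \emph{sufficient} if the domain of every optimal plain decompressor contains the domain of a prefix-free partial $X$-computable function $D$ such that
\begin{equation}\label{eq:match}
C_D(x)\le K(x)+O(1)\qquad\text{for all }x.
\end{equation}
Only $D$ uses the oracle. One cannot replace $K$ by $K^X$ here, since the argument of \cite{ars} relativizes.

\begin{theorem}\label{th:main}
Every Martin-L\"of random sequence is sufficient. Conversely, a decidable set that contains the domain of a function $D$ satisfying \eqref{eq:match} contains the domain of an optimal plain decompressor.
\end{theorem}

So, with probability $1$, the decidable sets that have room for plain complexity are exactly those that have room for prefix complexity.

Behind this theorem is a memory allocation game. A \emph{list of level $n$} is a nonempty set $L\subset\{0,1\}^n$, and its \emph{density} is $|L|/2^n$. Alice presents lists $L_1,L_2,\ldots$, possibly with repetitions. Bob answers each request with a string from its list before he sees the next one. No answer may be equal to another answer or be its prefix. A request of level $n$ has \emph{weight} $2^{-n}$. If all densities equal $1$, the Kraft--Chaitin lemma gives Bob a computable strategy for requests of total weight at most $1$.

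The authors of \cite{ars} read the question of \cite{cnss} as asking whether this lemma survives, with a smaller total weight, when the densities are only bounded below by some $\alpha>0$. If Bob sees all requests beforehand, he copes with total weight $\alpha$ by serving them in order of increasing level. He cannot do better, as one repeated list shows. Online, the example of \cite{ars} (where $\alpha=1/3$) leaves no positive bound for a deterministic Bob. For a randomized Bob the exact answer turns out to be $\alpha^2$.

\begin{theorem}\label{th:game}
Let $0<\varepsilon<\alpha<1$ be rational.

\textup{(a)} For every sufficiently large $n_0$ Bob has a randomized strategy, computable uniformly in $n_0$, with the following property. Fix any finite or infinite sequence of lists of level at least $n_0$ and density at least $\alpha$ such that
$$\sum_i \frac1{|L_i|}\le\alpha-\varepsilon.$$
Then with probability at least $1-2^{-n_0}$ Bob answers all the requests. The displayed condition holds, in particular, if the total weight is at most $\alpha^2-\varepsilon$.

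\textup{(b)} There is a decidable set $A$, all of whose layers $A\cap\{0,1\}^n$ have density at least $\alpha$, with the following property. For every $n_0$ and every randomized strategy, some fixed finite sequence of layers of $A$, of levels at least $n_0$ and total weight at most $\alpha^2+\varepsilon$, is fully answered with probability at most $\varepsilon$.
\end{theorem}

In (a) every request may bring its own unforeseen list, whereas in (b) there is one list per level and Bob may know it from the start. The threshold is the same in both settings.

Finally, we ask what Bob really needs from the oracle. Let $T_0=1$ and $T_{i+1}=2^{T_i}$, and let $\log^*n$ be the least $i$ with $T_i\ge n$. Put $\lambda(n)=\log\log^*n$, and write $Y\cut n$ for the $n$-bit prefix of $Y$.

\begin{theorem}\label{th:oracle}
\textup{(a)} If $X$ computes a sequence $Y$ with $K(Y\cut n)\ge\lambda(n)+14\log\lambda(n)-O(1)$ for all large $n$, then $X$ is sufficient.

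\textup{(b)} Every sufficient $X$ computes a sequence $Y$ with $K(Y\cut n)\ge\lambda(n)-O(1)$ for all large $n$.
\end{theorem}

Thus the counterexample of \cite{ars} is a form of Berry's paradox. A decompressor that overcame it could be used to produce strings of arbitrarily high complexity. Conversely, a very slow supply of such strings is enough to overcome it.

An oracle that tells Bob in advance how much space to set aside for each level, by computing a summable upper bound for $2^{-K}$, is sufficient for simple reasons. Such oracles are studied in \cite{gmn}. No Turing incomplete random sequence is among them \cite{bp}, so Theorem~\ref{th:main} needs a different mechanism. The conditions of Theorem~\ref{th:oracle} are quantitative forms of the notion of a complex sequence from \cite{kms}.

The closest positive result on forbidden strings is the coding lemma of Barmpalias and Lewis-Pye \cite{blp} (see also \cite{shen}). There the forbidden part is a single enumerable set of small measure, common to all levels; here it may change arbitrarily from one request to the next. Our strategies use several known ideas. Small requests are served from larger chunks, as in \cite{shen} and in ordinary memory allocators. Blocks chosen by a probabilistic argument were used by Bauwens \cite{bauwens} for prefix information distance. Rejected items are passed to smaller and smaller tables, as in multilevel hashing \cite{bk}. Both of our lower bounds build on the universal set and the density lemma of \cite{ars}.

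\section{Construction}

\subsection*{Notation}

Let $\mu$ be the uniform measure on $\Omega=\{0,1\}^\omega$, and let $I_x$ be the set of sequences that start with $x$. For $l(x)=n$ we call $I_x$ an \emph{$n$-cell}. A union of $n$-cells is a \emph{basic set of depth at most $n$}. We identify strings with cells and lists with basic sets, so Bob's answers must be disjoint cells. The density of $V$ \emph{in} $R$ is $\mu(V\cap R)/\mu(R)$.

We use Hoeffding's inequality \cite{hoeffding}: the average of $N$ independent variables with values in $[0,1]$ deviates from its expectation by more than $\eta$ in a given direction with probability at most $\exp(-2\eta^2N)$.

We also use the following form of the Kraft--Chaitin lemma. If $\rho\in(0,1]$ is a multiple of $2^{-t}$, there is a basic set $W$ of measure $\rho$ and depth at most $t$ inside which disjoint cells of prescribed sizes can be allocated online, as long as their total measure is at most $\rho$. (Make $(1-\rho)2^t$ dummy requests of level $t$, and let $W$ be what remains.)

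\subsection*{Pools and pages}

We prove Theorem~\ref{th:game}(a). Bob serves nearly all the weight in a random area of measure slightly less than $\alpha$. Every list sticks out of this area, so the rare requests that he fails to serve there still have room elsewhere.

Fix $\eta=2^{-d}\le\varepsilon/16$ and a dyadic rational $\rho$ with $\alpha-3\varepsilon/4\le\rho\le\alpha-\varepsilon/2$. Let $h=\lfloor n_0/2\rfloor$; throughout, $h$ is large in terms of these constants. Bob keeps a \emph{pool} for every $t\ge h$. Its size is $\rho_h=\rho$ for the first pool, and $\rho_t=2^{-\lfloor t/2\rfloor}$ for $t>h$. Then
\begin{equation}\label{eq:sizes}
\sum_{t\ge h}\rho_t\le\alpha-\varepsilon/4.
\end{equation}
Pool $t$ has its own Kraft--Chaitin allocator, which works in a set $W_t$ of measure $\rho_t$ and depth at most~$t$.

For every string $u$ choose an independent uniformly distributed \emph{mask} $\xi_u\in\Omega$. Pool $t$ uses the masks with $l(u)=t$ to scatter its space. For a basic set $W$ put
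$$\Phi_t(W)=\{u(\omega\oplus\xi_u)\mid l(u)=t,\ \omega\in W\},$$
where $\oplus$ is bitwise addition modulo $2$. The operation $\Phi_t$ preserves measure, inclusion and disjointness, and adds at most $t$ to the depth. The set $Q_t=\Phi_t(W_t)$ has measure $\rho_t$ and depth at most $2t$. For $I_v\subset W_t$ we call $\Phi_t(I_v)$ the \emph{page} with \emph{address} $v$.

\subsection*{Strategy for Bob}

A request $L$ of level $n$ visits the pools $t=h,h+1,\ldots,\lfloor n/2\rfloor$ until it is answered. In pool $t$ Bob considers
$$L'=L\setminus(Q_h\cup\ldots\cup Q_{t-1}).$$
This is a union of $n$-cells, and $\mu(L')\ge\varepsilon/4$ by \eqref{eq:sizes}. Let $q$ be the largest multiple of $\eta$ not exceeding $\mu(L')-\eta$. Then $q\ge\eta$ and $q>\mu(L')-2\eta$. We call $(n,q)$ the \emph{type} of the request in this pool.

The requests of each type are divided, in order of arrival, into \emph{batches} of $q2^{\lceil n/2\rceil}$ requests (an integer, as $h\ge d$). When a batch begins, it gets an address of length $\lfloor n/2\rfloor$ from the allocator. Its page has depth at most $n$ and consists of $2^{\lceil n/2\rceil}$ cells of level $n$. Now there are two cases.
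\begin{itemize}
\item If $L'$ has density at least $q$ in the page of its batch, Bob answers with an $n$-cell of $L'$ in this page that the batch has not used yet. The size of a batch guarantees that one exists.
\item Otherwise the request is \emph{rejected} and goes to the next pool. It still counts as a member of its batch.
\end{itemize}
The answers of one pool are disjoint because its pages are. The answers of pool $t$ lie in $Q_t$ and avoid $Q_h,\ldots,Q_{t-1}$, so all answers are disjoint.

Bob can fail in two ways. A request may be rejected by the last pool it can visit, or a pool may \emph{overflow}, that is, ask its allocator for total measure more than $\rho_t$. For the analysis we let the process continue after a failure; a pool that has overflowed discards everything it receives.

\subsection*{Why it works}

First, a given request is rejected by pool $t$ with probability at most
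$$\gamma_t=\exp(-2\eta^22^t).$$
Indeed, fix the masks of the earlier pools. This determines the requests that reach pool $t$, their sets $L'$ and their types. Since rejected requests also count in batches, it determines all addresses in pool $t$ as well. In each $t$-cell, a page with a fixed address occupies one uniformly random subcell, independently for different $t$-cells. So the density of $L'$ in the page is an average of $2^t$ independent variables in $[0,1]$, with expectation $\mu(L')\ge q+\eta$. Hoeffding's inequality gives the bound.

Next we estimate the space. The page of a complete batch has measure equal to the sum of $2^{-n}/q$ over its members. Each type has at most one incomplete batch, and for each $n\ge2t$ there are at most $1/\eta$ types. So pool $t$ asks for total measure at most
\begin{equation}\label{eq:space}
\sum\frac{2^{-n}}q+\frac{4\cdot2^{-t}}\eta,
\end{equation}
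where the sum is over the requests that reach it.

In the first pool $L'=L$ and $2^{-n}/q=\mu(L)/(q|L|)$. Hence the sum in \eqref{eq:space} is at most
$$\frac{\alpha}{\alpha-2\eta}\sum_i\frac1{|L_i|}\le\frac{\alpha(\alpha-\varepsilon)}{\alpha-2\eta}\le\alpha-\varepsilon+2\eta\le\rho-\frac\varepsilon8.$$
For large $h$ the first pool therefore never overflows.

For $t\ge h$, bound \eqref{eq:space} shows that pool $t+1$ can overflow only if it receives weight more than $\eta\rho_{t+1}/2$. The total weight of all requests is at most $1$, so the expected weight it receives is at most $\gamma_t$. By Markov's inequality it overflows with probability at most $2\gamma_t/(\eta\rho_{t+1})$. Also, pool $t$ is the last pool only for requests of levels $2t$ and $2t+1$, and there are at most $2^{2t+1}$ of those. Altogether Bob fails with probability at most
$$\sum_{t\ge h}\gamma_t\Bigl(2^{2t+1}+\frac2{\eta\rho_{t+1}}\Bigr).$$
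Since $\gamma_t$ decreases doubly exponentially, for large $h$ this is less than $2^{-2h-1}\le2^{-n_0}$. Theorem~\ref{th:game}(a) is proved.

\subsection*{Back to decompressors}

The strategy gives a single decompressor that has programs in all simple dense lists at once.

\begin{lemma}\label{lem:universal}
Let $X$ be Martin-L\"of random and let $\alpha\in(0,1)$ be rational. There are a prefix-free partial $X$-computable function $D$ and a constant $c$ such that $x$ has a $D$-program in $L$ whenever the list $L$ has density at least $\alpha$ and level at least $K(x,L)+c$.
\end{lemma}

\begin{proof}
Given a large $c$, enumerate all such pairs $(x,L)$ without repetitions, and request $L$ for each of them. The levels are at least $c$, and $\sum1/|L|\le2^{-c}/\alpha\le\alpha/2$. Run Bob's strategy with $\varepsilon=\alpha/2$ and $n_0=c$. A failure is observed after finitely many coin tosses, so the sequences of coins on which he fails form an effectively open set of measure at most $2^{-c}$, uniformly in $c$. These sets form a Martin-L\"of test, and $X$ lies outside one of them. For this $c$ use $X$ as the coins, and let $D$ map the answer given for $(x,L)$ to $x$.
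\end{proof}

\begin{lemma}\label{lem:lists}
Let $S$ be the domain of an optimal plain decompressor. There are a rational $\alpha\in(0,1)$ and a computable sequence of lists $S_k\subset S$ of density at least $\alpha$ such that the level of $S_k$ is between $k$ and $k+O(1)$.
\end{lemma}

\begin{proof}
For some constant $a\ge1$, all $2^{k+1}$ strings of length $k+1$ have programs of length at most $k+a$. Fewer than $2^k$ programs are shorter than $k$. So at some level between $k$ and $k+a$ the set $S$ has density at least $\alpha=2^{-a}/(a+1)$. Enumerate $S$ until this is seen.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given $S$, take $\alpha$ and $S_k$ from Lemma~\ref{lem:lists}, and then $D$ and $c$ from Lemma~\ref{lem:universal}. For $k=K(x)+b$ we have $K(x,S_k)\le K(x)+O(\log b)$, because a shortest prefix-free program for $x$ also determines $K(x)$. If the constant $b$ is large, this is at most $k-c$, and $x$ has a $D$-program in $S_k$. So the restriction of $D$ to $S$ satisfies \eqref{eq:match}.

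Conversely, let a decidable set $A$ contain the domain of a function $D$ that satisfies \eqref{eq:match}. Suppose that for every $c$ there is an $n$ such that $A$ has fewer than $2^n$ strings of length at most $n+c$. The least such $n$ is computable from $c$, so all $2^n$ strings $x$ of length $n$ have $C_D(x)\le n+O(\log c)$. For large $c$ this is a contradiction. Hence for some $c$ there is no such $n$. Then the computable bijection from $\{0,1\}^*$ onto $A$ that preserves the length-lexicographic order adds at most $c+1$ to lengths. Applying it to the programs of an optimal plain decompressor, we get an optimal plain decompressor with domain in $A$.
\end{proof}

\section{Lower bounds}

\subsection*{The set $A$}

We use the universal set of \cite{ars} with an explicit schedule. Enumerate all pairs $(d,V)$, where $d\ge1$ and $V$ is a basic set of depth at most $d$ and measure at least $\alpha$, in order of increasing $d$. If $(d,V)$ is the $j$th pair, then $d\le j\le2^{2^d+1}$. Put $l=4^j$, and let the layers of $A$ be equal to $V$ at all levels of the \emph{block} $[l,4l)$. The layers below level $4$ are full. The set $A$ is decidable, and every basic set of measure at least $\alpha$ occurs in infinitely many blocks. The block of $(d,V)$ lies inside $(d,H(d)]$, where $H(d)=4^{2^{2^d+1}+1}$.

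\subsection*{Strategy for Alice}

We prove Theorem~\ref{th:game}(b). Choose $J=2^j\ge16/\varepsilon^3$. Let $\mathcal V$ be the family of all unions of exactly $\lceil\alpha J\rceil$ cells of level $j$. For each $V\in\mathcal V$ fix a level $k_V\ge\max(n_0,j)$ at which the layer of $A$ is $V$. Let $k$ be the largest of these levels.

Alice first makes one request for every basic set of depth at most $k$ and measure at least $\alpha$. She uses levels above $k$, so high that the total weight is at most $\varepsilon/4$. Suppose that Bob answers them all, and let $F$ be the union of the $k$-cells that meet none of his answers. Then $\mu(F)<\alpha$, since otherwise $F$ was requested and contains an answer.

Next Alice picks a uniformly random $V\in\mathcal V$, independently of Bob's coins. She repeats the request of level $k_V$ until the weight of these repetitions exceeds $\alpha^2+\varepsilon/2$. In total she spends at most $\alpha^2+3\varepsilon/4+1/J\le\alpha^2+\varepsilon$. Each new answer is a union of $k$-cells that meet no old answer, so it lies in $F\cap V$. Thus Bob can succeed only if $\mu(F\cap V)>\alpha^2+\varepsilon/2$.

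For a fixed $F$, the expectation of $\mu(F\cap V)$ is at most $(\alpha+1/J)\alpha\le\alpha^2+\varepsilon/4$. This random variable is a linear combination of $J$ negatively correlated indicators with coefficients in $[0,1/J]$, so its variance is at most $1/J$. By Chebyshev's inequality Bob succeeds with probability at most $16/(J\varepsilon^2)\le\varepsilon$. By averaging, the same bound holds for some fixed $V$. Theorem~\ref{th:game} is proved.

\subsection*{Extracting complex objects}

We prove Theorem~\ref{th:oracle}(b). Take the set $A$ for $\alpha=1/3$. Its layer $n+2$ has at least $2^n$ strings, so $A$ contains the domain of an optimal plain decompressor. If $X$ is sufficient, there is a prefix-free $X$-computable $D$ with domain in $A$ that satisfies \eqref{eq:match}. Below, ``program'' means an element of this domain.

For large $l$, every string of length $2l$ has a program of length at most $2l+K(l)+O(1)<4l$. Fewer than $2^l$ of these $2^{2l}$ programs are shorter than $l$. Hence there is a constant $d_0\ge1$ such that
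\begin{equation}\label{eq:block}
\sum_{p\in\operatorname{dom}D,\ l\le l(p)<4l}2^{-l(p)}\ge2^{-K(l)-O(1)}\qquad\text{for all }l>d_0.
\end{equation}
In particular, every basic set of measure at least $1/3$ contains a program; this is the density lemma of \cite{ars}.

Put $d_{i+1}=H(d_i)$. Given $e$, let $N=2^e$ and enumerate the programs using $X$. At any moment, let $F_i$ be the union of the $d_i$-cells that meet no program enumerated so far. Then $F_0\subset F_1\subset\ldots\subset F_N$. The set $F_N$ only shrinks, so it stabilizes, and its final value contains no program. So we can wait until $\mu(F_N)<1/3$.

At this moment, let $G_i$ be the union of the enumerated programs with lengths in $(d_i,d_{i+1}]$. The sets
$$E_i=G_i\cup(F_{i+1}\setminus F_i),\qquad 0\le i<N,$$
are disjoint, so we can find an $i$ with $\mu(E_i)\le2^{-e}$. Let $[l_e,4l_e)$ be the block of the pair $(d_i,\Omega\setminus F_i)$. It lies inside $(d_i,d_{i+1}]$.

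Every program with length in this block lies in $E_i$. If it has been enumerated already, it lies in $G_i$. If it appears later, it lies in $F_{i+1}$ because $D$ is prefix-free, and it avoids $F_i$ because it belongs to $A$. So \eqref{eq:block} gives $K(l_e)\ge e-O(1)$.

The sequence $Y=0^{l_1}10^{l_2}1\ldots$ is $X$-computable. If $Y\cut n$ contains exactly $e\ge1$ ones, it determines $l_e$, so $K(Y\cut n)\ge e-O(1)$. Also $n\le(e+1)(d_{2^{e+1}}+1)$. Each application of $H$ increases $\log^*$ by at most a constant, so $\log^*n=O(2^e)$, that is, $e\ge\lambda(n)-O(1)$. Theorem~\ref{th:oracle}(b) is proved.

\section{Replacing coins by a barely complex sequence}

It remains to prove Theorem~\ref{th:oracle}(a). Fix $Y$ as in the statement and a domain $S$ of an optimal plain decompressor. Take $\alpha$ and $S_k$ from Lemma~\ref{lem:lists}, and put $\beta=\alpha/2$. We write $\m=2^{-K}$ and use the coding theorem \cite{suv}: every nonnegative lower semicomputable function with a finite sum is $O(\m)$.

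\subsection*{Making the levels sparse}

Let $D_0$ be an optimal prefix-free decompressor, and let $b$ be a large constant, to be chosen last. For each program $p$ of $D_0$ we request the list $S_k$ with $k=l(p)+b$. It is enough to answer all these requests computably in $Y$; then $D$ maps the answer for $p$ to $D_0(p)$.

For $k\ge2$, the \emph{class} of $k$ is the number $i$ with $2T_i\le k<2T_{i+1}$. Let $M_k$ be the list of those $2T_i$-cells in which $S_k$ has density at least $\beta$. Then $\mu(M_k)\ge\alpha-\beta=\beta$. To serve the requests $S_k$, Bob obtains a cell from $M_k$ and hands out the strings of $S_k$ inside it. When they are used up, he obtains another cell. So we only need to answer the resulting requests $M_k$.

Let $w_k$ be their total weight, and let $P(j)$ be the sum of $2^{-j}$ over the $D_0$-programs of length $j$. Then $w_k=0$ for $k<b$. All cells obtained for $k$, except the last one, are used up, so
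$$w_k\le2^{-b}P(k-b)/\beta+2^{-2T_i}\le2^{-b}P(k-b)/\beta+4/k^2.$$
The function $k\mapsto k^{-3/2}+\sum_{b\le k}2^{-b/2}P(k-b)$ is lower semicomputable and summable, hence $O(\m(k))$. Therefore, for any given $\delta>0$ and all large enough $b$,
\begin{equation}\label{eq:weights}
w_k\le\delta\,\m(k)\qquad\text{for all }k.
\end{equation}
We describe a strategy for any sequence of requests $M_k$ with $k\ge b$ that obeys \eqref{eq:weights}.

\subsection*{Secret positions}

Let $r_0$ be a large constant that depends only on $\beta$. The letters $r$ and $s$ denote integers not less than $r_0$. Put
$$i(s)=\lceil2^s/s^3\rceil,\qquad N_s=T_{i(s)-2},\qquad e_s=\lceil2\log s\rceil,\qquad y_s=Y\cut N_s.$$
The function $i(s)$ is strictly increasing in this range. Since $\lambda(N_s)=s-3\log s+O(1)$, the assumption on $Y$ gives
\begin{equation}\label{eq:seed}
\m(y_s)=O(2^{-s}s^{-11}).
\end{equation}

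To every string $y$ of length $N_s$ we computably assign a set $B(y)$ of $e_s$ bit positions in the range $(2T_{i(s)-1},2T_{i(s)}]$, so that different strings get disjoint sets. There is enough room, as there are only $T_{i(s)-1}$ such strings. The ranges for different $s$ are disjoint too.

Pool $r$ now works in the set $Q_r$ of sequences that have zeros at all positions of $B(y_r)$. Its page with address $v$ consists of the sequences in $Q_r$ that have the $j$th bit of $v$ at the first position of $B(y_{r+j})$, for $j=1,\ldots,l(v)$. This page has measure $2^{-e_r-l(v)}$ and depth at most $2T_{i(r+l(v))}$. Two pages of a pool are disjoint if neither address is a prefix of the other.

A list that is thin in some page carries information about the secret positions, and hence about $Y$. By \eqref{eq:seed}, such lists must have small total weight. The next lemma makes this precise.

\begin{lemma}\label{lem:assign}
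Computably in $Y$, and independently of $b$, one can assign a pool to each $k$ so that:

\textup{(1)} $M_k$ has density at least $3\beta/4$ in every page of its pool;

\textup{(2)} if $\delta$ in \eqref{eq:weights} is small enough, then for every $r$ the requests assigned to pool $r$ have total weight at most $2^{-r}$.
\end{lemma}

\begin{proof}
For $s\ge r$ and a string $y$ of length $N_s$, let $J(r,y)$ consist of $B(y\cut N_r)$ and the first positions of $B(y\cut N_{r+1}),\ldots,B(y\cut N_s)$. Let $f_{k,r,y}$ be the conditional expectation of the indicator of $M_k$ given the bits in $J(r,y)$. Put
$$g_{k,r,y}=\begin{cases}f_{k,r,y}-\mu(M_k)&\text{if }s=r,\\ f_{k,r,y}-f_{k,r,y\cut N_{s-1}}&\text{if }s>r.\end{cases}$$
Expand the indicator of $M_k$ in the orthonormal Walsh functions $\chi_I(\omega)=(-1)^{\sum_{j\in I}\omega_j}$. Then $g_{k,r,y}$ is the sum of the terms for which $I$ lies in $J(r,y)$ and meets $B(y)$. Different strings $y$ of length $N_s$ take different terms, so by Parseval's identity
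$$\sum_{l(y)=N_s}\|g_{k,r,y}\|_2^2\le1.$$
Call $y$ \emph{$r$-bad for $k$} if $\max|g_{k,r,y}|>s^{-2}$. This relation is decidable. The function $g_{k,r,y}$ depends on $e_r+s-r$ bits, so for a bad $y$ its squared norm exceeds $s^{-4}2^{-(e_r+s-r)}$. As $2^{e_r}\le2s^2$, at most $2s^62^{s-r}$ strings of length $N_s$ are $r$-bad for a given $k$.

Let $Z(r,y)$ be the sum of $\m(k)$ over all $k$ for which $y$ is $r$-bad. Consider the function
$$y\mapsto\sum_{r=r_0}^s s^{-9}2^{r-s}Z(r,y)\qquad(l(y)=N_s),$$
extended by zero to other lengths. It is lower semicomputable, and its sum is at most $\sum_s s\cdot s^{-9}\cdot2s^6<\infty$. By the coding theorem and \eqref{eq:seed},
$$Z(r,y_s)=O(s^92^{s-r}\m(y_s))=O(2^{-r}s^{-2}).$$
Say that $r$ \emph{suits} $k$ if none of $y_r,y_{r+1},\ldots$ is $r$-bad for $k$. Summing over $s$, we find that the sum of $\m(k)$ over all $k$ not suited by $r$ is at most $c2^{-r}$, where $c$ depends neither on $r$ nor on $b$.

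If the positions of $B(y_s)$ lie beyond the level of $M_k$, then $g_{k,r,y_s}=0$. Hence we can decide from $Y$ whether $r$ suits $k$, and every large $r$ does. Assign to $k$ the least $r\ge r_0$ that suits it.

The density of $M_k$ in the page with address $v$ is a value of $f_{k,r,y_{r+l(v)}}$. By telescoping, it is at least $\beta-\sum_{s\ge r_0}s^{-2}\ge3\beta/4$. This proves (1). Pool $r_0$ gets weight at most $\delta$. A pool $r>r_0$ gets weight at most $\delta c2^{-(r-1)}$, because $r-1$ does not suit its requests. So (2) holds for $\delta\le\min(2^{-r_0},1/(2c))$.
\end{proof}

\subsection*{Reserves}

Bob cannot afford to open a page for a class that has asked for very little. For such requests he keeps a small reserve for each class. For $i\ge i(r_0)$, let $s_i$ be the number $s$ with $i(s)\le i<i(s+1)$, and put $a_i=2^{-s_i}$. We have
$$\sum_{i\ge i(r_0)} s_ia_i\le\sum_{s\ge r_0}i(s+1)\,s\,2^{-s}=O(1/r_0),\qquad\sum_{r\ge r_0}\mu(Q_r)\le\sum_{r\ge r_0}r^{-2}=O(1/r_0).$$
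Since $r_0$ is large, it follows that
\begin{equation}\label{eq:small}
\sum_{r\ge r_0}\mu(Q_r)+\sum_{i\ge i(r_0)}5s_ia_i/\beta\le\beta/4.
\end{equation}

By induction on $i\ge i(r_0)$ we choose a \emph{reserve} $R_i$, a union of $2T_i$-cells such that
\begin{itemize}
\item $R_i$ is disjoint from the earlier reserves and from all $Q_r$ with $r\le s_i$;
\item $\mu(R_i)\le5s_ia_i/\beta$;
\item $\mu(R_i\cap M_k)\ge s_ia_i$ for every $k$ of class $i$.
\end{itemize}
To see that this is possible, note that the sets to be avoided have depth at most $2T_i$ and total measure at most $\beta/4$. Include each remaining $2T_i$-cell independently with probability $4s_ia_i/\beta$. The expectation of $\mu(R_i)$ is at most $4s_ia_i/\beta$, and that of $\mu(R_i\cap M_k)$ is at least $3s_ia_i$. For each of these quantities, a deviation by more than $a_i$ in the wrong direction has probability at most $\exp(-2a_i^22^{2T_i})$. There are at most $2^{T_i+1}$ quantities, and $a_i\ge i^{-2}$ because $i\ge i(s_i)\ge2^{s_i/2}$. So the sum of these probabilities is less than $1$. Thus $R_i$ exists, and can be found by exhaustive search using $Y$.

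\subsection*{Strategy for Bob}

Fix $\delta$ as in Lemma~\ref{lem:assign}, and then $b\ge2T_{i(r_0)}$ so large that \eqref{eq:weights} holds. Consider the requests of class $i$ assigned to pool $r$.

If $r>s_i$, they are all answered in $R_i$. If $r\le s_i$, they are divided in order of arrival into batches of weight $a_i$, that is, of $2^{2T_i-s_i}$ requests. The first batch is answered in $R_i$. Every later batch gets an address of length $s_i-r$ from a Kraft--Chaitin allocator that belongs to pool $r$ and works in all of $\Omega$. Its requests are answered in the page with this address, outside the set
$$U_r=\bigcup_{r'<r}Q_{r'}\ \cup\bigcup_{i'<i(r)}R_{i'}.$$

\subsection*{Why it works}

\emph{The reserves do not run out.} The first batches of class $i$ have total weight at most $(s_i-r_0+1)a_i$. The pools $r>s_i$ contribute at most $\sum_{r>s_i}2^{-r}=a_i$. So the weight sent to $R_i$ is at most $s_ia_i$. All these requests have level $2T_i$, and each of their lists has measure at least $s_ia_i$ inside $R_i$. Hence an unused cell is always available.

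\emph{The addresses do not run out.} If class $i$ has weight $w$ in pool $r$, it has at most $w/a_i$ batches after the first. Each of them asks the allocator for measure $2^{r-s_i}=2^ra_i$. By Lemma~\ref{lem:assign}(2), the total over all classes is at most $2^r\cdot2^{-r}=1$.

\emph{The pages do not run out.} The set $U_r$ has depth at most $2T_{i(r)-1}$, while the pages of pool $r$ are defined by later positions. So the density of $U_r$ in each of these pages equals $\mu(U_r)$, which is at most $\beta/4$ by \eqref{eq:small}. By Lemma~\ref{lem:assign}(1), the set $M_k\setminus U_r$ has density at least $\beta/2$ in the page. A page given to class $i$ has depth at most $2T_{i(s_i)}\le2T_i$ and measure $2^{r-e_r}a_i\ge2a_i/\beta$. So it contains $2T_i$-cells of $M_k\setminus U_r$ of total measure at least $a_i$, the weight of the whole batch.

\emph{The answers are disjoint.} Different reserves are disjoint, and so are the pages allocated in one pool. An answer given in a page of pool $r$ lies in $Q_r\setminus U_r$. Being outside $U_r$, it avoids the earlier pools and the reserves $R_i$ with $i<i(r)$. The other reserves have $s_i\ge r$ and avoid $Q_r$ by construction.

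So all requests are answered, and Theorem~\ref{th:oracle} is proved.

\medskip
Technical remarks: (1) We did not optimize the coefficient $14$. The two parts of Theorem~\ref{th:oracle} agree in the leading term, but they do not characterize the sufficient oracles exactly.

(2) In Theorem~\ref{th:game}(a) it matters that Alice does not see Bob's answers. If she does, and $\alpha\le1/2$, she can follow the cheap first stage of her strategy with the single request $\Omega\setminus F$ of level $k$, which has no answer.

\end{document}
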